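\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}

\title{One braking test gives the optimal safe and string-stable mode switching for OVRV-type adaptive cruise control with a sufficient set speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many commercial adaptive cruise control (ACC) systems are string unstable, and their control laws cannot be edited. Shang and Wang recently proposed to redesign only the switching between the cruise control (CC) and ACC modes. For one family of sigmoid switches and small disturbances, they found a trade-off among safety, throughput, and string stability. We ask what the best of all switching designs can do under large disturbances.

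We consider vehicles with instantaneous actuation and a braking limit, a fixed band of speeds, and a class of nonlinear ACC laws modeled on the string-unstable optimal velocity relative velocity (OVRV) law. Let the unmodified ACC follow a leader that brakes fully across the band, starting from the least gap at which it keeps the safety margin. We prove that no switching design is safe at a smaller gap. If the CC set speed is above an explicit finite value, a plain switch at the gap--speed curve recorded in this test is safe at that same gap. It also makes platoons of any length, started in equilibrium, string stable in every $L^p$ norm behind every leader that respects the speed and acceleration limits. String stability then costs no throughput at the top speed of the band. A second theorem allows actuation delay and lag, for convex ACC laws that request no more acceleration than CC. Any causal design that keeps one follower within given speed and gap limits, behind all leaders that alternate between the ends of the band, can be converted into a string-stable design with the same limits.
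\end{abstract}

\noindent\textbf{Keywords:} Cruise control $\cdot$ Adaptive cruise control $\cdot$ Mode switching $\cdot$ Collision avoidance $\cdot$ String stability

\section{Introduction}

Adaptive cruise control (ACC) is among the most common forms of vehicle automation. An equipped vehicle has two longitudinal modes. Cruise control (CC) tracks a set speed, and the ACC mode regulates the gap to the vehicle ahead. Field experiments show that many commercial systems are string unstable, so that a speed disturbance grows as it passes along a platoon~\cite{milanes,gunter}. An analysis of linear following laws further indicates that string stability can demand a longer headway than safety alone~\cite{li}.

Several studies obtain safety and string stability together by designing a new controller. Karafyllis \textit{et al.}~\cite{karafyllis} and Theodosis \textit{et al.}~\cite{theodosis} give nonlinear laws with collision avoidance and $L^p$ string stability. Trakas \textit{et al.}~\cite{trakas} treat input constraints and bound the speed range of each follower up to an offset. These results give sufficient conditions, and they require that the acceleration command can be replaced. Another line of work derives least safe gaps from worst-case braking~\cite{gipps,lygeros,rss}, or overrides a nominal controller to enforce safety~\cite{he}. It assumes that the brakes can be applied at will.

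Neither kind of access is available when the ACC law is proprietary. Shang and Wang~\cite{shang} therefore keep both modes unchanged and design the weight that blends them. They take a sigmoid weight centered at an affine gap threshold, linearize, and obtain a window of weights bounded on one side by string stability and on the other by a safety constraint. Their work leaves open whether switching can control large disturbances, and how far the sigmoid family is from the best design. It also leaves safety open, because the constraint is placed on the threshold and not on the gap. We show in Section~\ref{sec:num} that it does not prevent collisions.

The difficulty is that a switch cannot command braking. It obtains only the braking that the ACC law offers in the current state. That law brakes less when the gap is larger or the leader is faster, so it is not evident which leader is the most dangerous. Moreover, the motion of each follower becomes the disturbance of the next.

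The contributions of this article are as follows. i) For a class of nonlinear ACC laws with instantaneous actuation and a fixed speed band, we identify the least equilibrium gap that can be safe under any switching design. It is the least gap from which the unmodified ACC passes one braking test. ii) For a set speed above an explicit value, we prove that the curve recorded in that test is an optimal threshold. Platoons of any length that start in equilibrium are safe and string stable at all admissible amplitudes, with the largest safe throughput at the top speed of the band (Theorem~\ref{thm:main}). iii) With actuation delay and lag, for convex ACC laws dominated by CC and a different class of leaders, we prove that string stability can be added to any causal design that respects given speed and gap limits (Theorem~\ref{thm:delay}).

Some of the tools are classical. Motion along a threshold is a sliding mode~\cite{filippov} and obeys Newell's first-order model~\cite{newell}, whose stability is known and also underlies~\cite{karafyllis}. Retiming a fixed path is familiar in robotics~\cite{hollerbach}. The new point in ii) is that the path of one braking test can be followed behind every admissible leader, and cannot be beaten. The proof of iii) borrows the decomposition of a signal into level sets from stack filters~\cite{wendt} and scalar conservation laws~\cite{brenier}. Its averaging of extreme responses resembles vertex control~\cite{gutman}.

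Section~\ref{sec:model} states the model. Section~\ref{sec:eq} finds the least safe equilibrium gap, and Section~\ref{sec:ss} analyzes the recorded threshold. Section~\ref{sec:design} proves the two design theorems. Section~\ref{sec:num} evaluates the design for the parameters of~\cite{shang}, and Section~\ref{sec:conc} concludes.

\section{A dynamical model of CC and ACC with arbitrary switching}\label{sec:model}

\subsection{Microscopic Vehicle Dynamics}

Vehicle $0$ leads vehicles $1,\dots,N$, each of length $l$. For a given follower, let $s$ be its gap, $v$ its speed, $w$ the speed of its predecessor, and $r=w-v$. The CC mode requests the acceleration
\begin{align}
g(v)=k_P(v_d-v),\qquad k_P>0,
\end{align}
where $v_d$ is the set speed. The ACC mode requests $h(s,r,v)$, where $h$ is locally Lipschitz on $\mathbb{R}^3$. We use the blended dynamics of~\cite{shang} with a braking limit $\beta>0$:
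\begin{align}\label{eq:model}
\dot s=w-v,\qquad
\dot v=\max\bigl\{-\beta,\ \I g(v)+(1-\I)h(s,r,v)\bigr\},\qquad \I(t)\in[0,1].
\end{align}
A \emph{switching design} is any rule that selects the measurable weight $\I$. It may use memory or communication. Pure ACC operation gives the acceleration $F=\max\{-\beta,h\}$.

Fix a speed band $B=[v_-,v_+]$ with $0\le v_-<v_+<v_d$, put $\Delta=v_+-v_-$, and fix a safety margin $s_{\min}>0$. The class $\W$ of \emph{admissible} speed profiles consists of the Lipschitz functions $w:[0,\infty)\to B$ with
\begin{align}
-\beta\le \dot w\le g(w)\quad\text{a.e.}
\end{align}

\subsection{Assumptions on the ACC Mode}

Except in Section~\ref{sec:delay}, we assume the following for $v\in B$.
\begin{itemize}
\item[(A1)] $h$ is nondecreasing in $s$.
\item[(A2)] $h(s,0,v)$ has the sign of $s-s_A(v)$, where the factory gap $s_A$ is $C^1$ and nondecreasing, and $s_A(v_-)>s_{\min}$.
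\item[(A3)] $h$ is convex in $r$ on $r\le0$, and there is $k>0$ with $h(s,r,v)\le h(s,0,v)+kr$ for all $r$.
\item[(A4)] $s_A'(v)\,h(s_A(v),r,v)\ge r$ for $r\le0$.
\item[(A5)] $h(s_{\min},0,v_+)>-\beta$.
\end{itemize}
The inequality in (A3) says that the ACC reacts at least as strongly to closing as to opening. By (A4), a closing ACC vehicle does not brake hard enough to rise above its factory gap. By (A5), the gap alone does not saturate the brakes at the top speed.

\begin{remark}
The optimal velocity relative velocity (OVRV) law used in~\cite{shang} is
\begin{align}\label{eq:ovrv}
h=k_1(s-\tau v-\eta)+k_2r,\qquad k_1,k_2,\tau>0.
\end{align}
It satisfies (A1)--(A5) when $k_2\tau\le1$, $s_{\min}<\eta+\tau v_-$, and $k_1(\eta+\tau v_+-s_{\min})<\beta$. The first condition holds for every string-unstable OVRV law, since instability means $k_2\tau+\frac12k_1\tau^2<1$~\cite{wilson}. The assumptions also allow nonlinear spacing terms and a larger, state-dependent gain when closing.
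\end{remark}

\subsection{Safety and String Stability}

An \emph{equilibrium} $(s^*,v^*)$ is a constant solution of~\eqref{eq:model} with $w=v^*$. Its throughput is $v^*/(s^*+l)$. It is \emph{safe} under a design if a follower that starts there keeps $s\ge s_{\min}$ behind every $w\in\W$ with $w(0)=v^*$.

A platoon that starts in equilibrium at speed $v^*$ is \emph{string stable} if
\begin{align}\label{eq:ss}
\int_0^t\phi(v_i)\,dt'\le\int_0^t\phi(v_{i-1})\,dt'
\end{align}
for every $i\ge1$, every $t\ge0$, and every convex $\phi:\mathbb{R}\to[0,\infty)$ with $\phi(v^*)=0$. Taking $\phi(x)=|x-v^*|^p$ gives an $L^p$ gain of at most one for $1\le p<\infty$. Taking the distance to an interval shows that no follower leaves the range of speeds its predecessor has visited, which covers $p=\infty$.

We repeatedly use the following form of Gronwall's inequality and call it the \emph{barrier principle}. If $\rho$ is locally Lipschitz, $\rho(t_0)\le0$, and $\dot\rho\le C\rho$ a.e.\ where $\rho>0$, then $\rho\le0$ after $t_0$. The letter $C$ denotes a constant that may change between occurrences.

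\section{Equilibrium state analysis}\label{sec:eq}

Since $g(v_+)>0$, an equilibrium at speed $v_+$ requires $h\le0$, and hence has a gap of at most $s_A(v_+)$. This section bounds the gap from below.

\subsection{The Braking Test}

The test leader has the speed
\begin{align}
\hat w(t)=\max\{v_+-\beta t,\ v_-\},
\end{align}
which reaches $v_-$ at $t_f=\Delta/\beta$. The follower starts at speed $v_+$ and gap $s_+\in[s_{\min},s_A(v_+)]$, and uses $\I=0$. Let $(\hat s,\hat v)$ be its motion up to the first time $T\le\infty$ at which $\hat v=v_-$. The gap $s_+$ \emph{passes} if $T<\infty$ and $\hat s\ge s_{\min}$ on $[0,T]$. Write
\begin{align}
c=\hat v-\hat w,\qquad b=-\dot{\hat v}
\end{align}
for the closing speed and the deceleration. It is convenient to introduce
\begin{align}
L=\max\bigl\{-\beta,\ \min\{h,0\}\bigr\}\in[-\beta,0].
\end{align}

\begin{lemma}\label{lem:test}
The test motion is unchanged if $F$ is replaced by $L$. It satisfies $\dot c(0)>0$ and $T>t_f$, and on $(0,T)$,
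\begin{align}\label{eq:test}
c>0,\qquad h(\hat s,0,\hat v)\le0,\qquad h(\hat s,-c,\hat v)\le-b,\qquad kc\le b\le\beta.
\end{align}
If $T<\infty$, then $b(T)>0$.
\end{lemma}

\begin{proof}
Consider the motion generated by $L$, whose speed remains in $B$ until time $T$. On $[0,t_f]$ we have $\dot c=\beta-b\ge0$, and $\dot c(0)>0$ by (A1) and (A5). Thus $T>t_f$ and $c>0$ on $(0,T)$.

Put $e=\hat s-s_A(\hat v)$. By (A2) and (A3), $h(s_A(\hat v),-c,\hat v)\le0$. Where $e>0$, (A1) therefore gives $\dot{\hat v}\ge h(s_A(\hat v),-c,\hat v)$, and (A4) gives
\[
\dot e=-c-s_A'(\hat v)\dot{\hat v}\le0.
\]
Hence $e\le0$, so that $h(\hat s,0,\hat v)\le0$ and $h(\hat s,-c,\hat v)\le-kc$. In particular $L=F$ along this motion, and by uniqueness it is the test motion.

We now have $b=\min\{\beta,-h\}\ge\min\{\beta,kc\}$. Where $kc>\beta$, this gives $b=\beta$ and $\dot c\le0$. Thus $kc\le\beta$ throughout, which completes~\eqref{eq:test}. Finally, if $b(T)=0$, then $(\hat s(T),v_-)$ is a rest point of the locally Lipschitz autonomous system that holds after $t_f$. It could not have been reached in finite time.
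\end{proof}

\subsection{The Least Safe Gap}

Adding CC early in the test shortens the gap and makes the ACC brake harder later. A direct comparison with pure ACC from the same initial gap is therefore not available. We compare motions through the gap that they still have to use.

\begin{proposition}\label{prop:lower}
Suppose that a follower starts at $(s_+,v_+)$ behind $\hat w$, with $s_+\le s_A(v_+)$. Suppose that some weight signal keeps $s\ge s_{\min}$ until the first time $T'\le\infty$ at which $v=v_-$. Then a least passing gap $s^\circ$ exists, and $s^\circ\le s_+$. The test from $s^\circ$ ends at the gap $s_{\min}$.
\end{proposition}

\begin{proof}
For a bounded continuous function $p$ on $[0,\infty)$, let $y=v[p]$ solve
\[
\dot y=L\bigl(p(t),\hat w-y,y\bigr),\qquad y(0)=v_+,
\]
until it reaches $v_-$, and let it equal $v_-$ afterwards. Then $\hat w\le v[p]\le v_+$. Define
\begin{align}
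(\Phi p)(t)=s_{\min}+\int_t^\infty\bigl(v[p]-\hat w\bigr)\,dt'.
\end{align}
By (A1) and scalar comparison, $p\le\tilde p$ implies $v[p]\le v[\tilde p]$, and hence $\Phi p\le\Phi\tilde p$.

Let $(s,v)$ be the given motion and put $\bar p(t)=s(\min\{t,T'\})$. The braking limit gives $T'\ge t_f$ and $v\ge\hat w$ up to $T'$. Thus $\bar p$ is nonincreasing with values in $[s_{\min},s_+]$. Whenever $v\in B$ we have $g(v)>0$, so $\dot v\ge L(s,\hat w-v,v)$ for every weight. The barrier principle gives $v[\bar p]\le v$ up to $T'$, and so $v[\bar p]=v_-$ afterwards. Consequently
\[
(\Phi\bar p)(t)\le s_{\min}+\bar p(t)-\bar p(\infty)\le\bar p(t).
\]

Set $p_0\equiv s_{\min}$ and $p_{n+1}=\Phi p_n$. By induction, $p_n\le p_{n+1}\le\bar p$. The functions $p_n$ are $\Delta$-Lipschitz and the functions $v[p_n]$ are $\beta$-Lipschitz. They therefore increase locally uniformly to limits $p$ and $y$. By monotone convergence,
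\[
p(t)=s_{\min}+\int_t^\infty(y-\hat w)\,dt'.
\]
On a compact interval where $y>v_-$, we have $v[p_n]>v_-$ for large $n$, so $\dot y=L(p,\hat w-y,y)$ there. By Lemma~\ref{lem:test}, $(p,y)$ is the test motion from the gap $p(0)\le s_+$.

If $y$ never reached $v_-$, then $(p,y)$ would tend to $(s_{\min},v_-)$. By (A2), $\dot y$ would tend to a negative number, which is impossible. Thus $p(0)$ passes, with final gap $s_{\min}$. The sequence $p_n$ does not depend on the given motion, and every passing test qualifies as such a motion. Hence $p(0)$ is the least passing gap.
\end{proof}

\section{String stability analysis}\label{sec:ss}

Throughout this section, fix any passing gap $s_+$ and put $s_-=\hat s(T)\ge s_{\min}$.

\subsection{The Recorded Threshold}

By Lemma~\ref{lem:test}, $\hat s$ and $\hat v$ are strictly decreasing. They define a continuous increasing bijection $s_c:B\to[s_-,s_+]$ through
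\begin{align}\label{eq:curve}
s_c(\hat v(t))=\hat s(t),\qquad s_c'(\hat v(t))=\frac{c(t)}{b(t)}\in\Bigl(0,\frac1k\Bigr]\quad(0<t<T).
\end{align}
Since $b$ and $c$ are Lipschitz, $s_c'$ is locally Lipschitz in the open band. Let $V$ be the inverse of $s_c$, extended by $v_-$ below $s_-$ and by $v_+$ above $s_+$. The \emph{recorded switch} is
\begin{align}\label{eq:switch}
\I=1\ \text{ if } v<V(s),\qquad \I=0\ \text{ if } v>V(s),\qquad \I\in[0,1]\ \text{ if } v=V(s).
\end{align}
In the open band, it selects CC when $s>s_c(v)$ and ACC when $s<s_c(v)$. The last clause is the usual Filippov convention~\cite{filippov}. The rule uses only the recorded curve and needs no formula for $h$.

Since $b(T)>0$, the slope $s_c'$ tends to zero at $v_-$. Its running maximum
\[
M(v)=\sup_{v_-<v'<v}s_c'(v'),\qquad M(v_-)=0,
\]
is thus continuous and nondecreasing on $B$. Define the required set speed by
\begin{align}\label{eq:vd}
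v_d^\circ=\sup\Bigl\{v+\frac{v_+-v}{k_Ps_c'(v)}\ :\ v_-<v<v_+,\ s_c'(v)<M(v)\Bigr\}.
\end{align}
This number does not depend on $v_d$. If $s_c$ is convex, the set is empty and imposes no condition.

\begin{lemma}\label{lem:vd}
We have $v_d^\circ<\infty$. If $v_d\ge v_d^\circ$, then
\begin{align}\label{eq:cc}
\min\{v_+-v,\ g(v)M(v)\}\le g(v)s_c'(v)\qquad(v_-<v<v_+),
\end{align}
and $v_+-v\le g(v)s_c'(v)$ for all $v<v_+$ close to $v_+$.
\end{lemma}

\begin{proof}
Near $t=0$ we have $(v_+-\hat v)/s_c'(\hat v)\le\beta^2t/c(t)$, which is bounded because $\dot c(0)>0$. Near $t=T$ we have
\[
\frac{d}{dt}\,\frac cb=-1-\frac{c\,\dot b}{b^2}<0\quad\text{a.e.},
\]
so $s_c'=M$ near $v_-$. On compact subsets of the open band, $s_c'$ is bounded away from zero. Thus $v_d^\circ<\infty$, and~\eqref{eq:cc} follows from~\eqref{eq:vd}.

If $b(0)>0$, then $s_c'\to0$ at $v_+$. Hence $s_c'<M$ nearby, and the last claim follows from~\eqref{eq:vd}. If $b(0)=0$, then $b(t)\le Ct$, so $s_c'$ is bounded away from zero near $v_+$. The claim then follows from $g(v_+)>0$.
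\end{proof}

\subsection{Motion Along the Threshold}

For the rest of this section, let $v_d\ge v_d^\circ$, $w\in\W$, and $v^*=w(0)$. Consider
\begin{align}\label{eq:slide}
\dot s=w-V(s),\qquad s(0)=s_c(v^*),\qquad v=V(s).
\end{align}
Since $V$ is bounded, continuous, and nondecreasing, there is a unique global forward solution. It stays in $[s_-,s_+]$ because $w$ takes values in $B$. We must show that the two modes can produce it.

\begin{proposition}\label{prop:slide}
The motion~\eqref{eq:slide} satisfies $F(s,r,v)\le\dot v\le g(v)$ a.e. Hence it solves~\eqref{eq:model} and~\eqref{eq:switch}, and $v\in\W$.
\end{proposition}

\begin{proof}
Let $\theta(t)\in[0,T]$ be the test time with $(s,v)=(\hat s(\theta),\hat v(\theta))$.

\smallskip
\noindent\textbf{Step 1: the follower never closes faster than it did at the same point of the test.}
Put $\xi=(v_+-w)/\beta\in[0,t_f]$, so that $\hat w(\xi)=w$ and $\dot\xi\le1$. For $\rho=s-\hat s(\xi)$,
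\[
\dot\rho=w-V(s)+c(\xi)\dot\xi\le\hat v(\xi)-V(s)=V(\hat s(\xi))-V(s).
\]
This is nonpositive where $\rho>0$. Also $\rho(0)\le0$, since $\hat v(\xi(0))\ge v^*$. Thus $s\le\hat s(\xi)$, that is, $\theta\ge\xi$. It follows that $w\ge\hat w(\theta)$, or
\begin{align}\label{eq:closing}
r\ge-c(\theta).
\end{align}

\noindent\textbf{Step 2: the ACC offers enough braking.}
Fix $v$ in the open band, and let $b,c$ be the test values at that speed. We claim that
\begin{align}\label{eq:authority}
F(s_c(v),r,v)\le\frac{b}{c}\,r=\frac{r}{s_c'(v)}\qquad\text{for all } r\ge-c.
\end{align}
Indeed, $br/c\ge-b\ge-\beta$. For $-c\le r\le0$, convexity and~\eqref{eq:test} give
\[
h(s_c(v),r,v)\le\Bigl(1+\frac rc\Bigr)h(s_c(v),0,v)-\frac rc\,h(s_c(v),-c,v)\le\frac bc\,r.
\]
For $r\ge0$, (A3) and~\eqref{eq:test} give $h\le kr\le br/c$. This proves~\eqref{eq:authority}. Along~\eqref{eq:slide} we have $\dot v=r/s_c'(v)$ in the open band, so $F\le\dot v$ there by~\eqref{eq:closing}.

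\smallskip
\noindent\textbf{Step 3: CC offers enough acceleration.}
Put
\[
y=\frac{r}{g(v)}=\frac1{k_P}\Bigl(1-\frac{g(w)}{g(v)}\Bigr),\qquad y(0)=0.
\]
We claim that $y\le M(v)$. Otherwise there is an interval $(t_0,t_1)$ on which $y>M(v)$, with equality at $t_0$. On it $r>0$, so $v$ is strictly increasing and lies in the open band. Moreover $\dot v\ge r/M(v)>g(v)$, and therefore
\[
\frac{d}{dt}\log\frac{g(w)}{g(v)}=k_P\Bigl(\frac{\dot v}{g(v)}-\frac{\dot w}{g(w)}\Bigr)\ge0.
\]
Thus $y$ is nonincreasing while $M(v)$ is nondecreasing, a contradiction. Since also $r\le v_+-v$, inequality~\eqref{eq:cc} gives $\dot v\le g(v)$ in the open band.

\smallskip
\noindent\textbf{Step 4: the ends of the band.}
By Steps 2 and 3, the truncation of $v$ to $[v_-+\delta,v_+-\delta]$ is Lipschitz with a constant independent of $\delta>0$. Hence $v$ is Lipschitz. At almost every time with $v=v_\pm$ we have $\dot v=0$ and $r=\dot s=0$. At those times $F\le0<g$, by~\eqref{eq:test} and continuity.

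Finally, the acceleration in~\eqref{eq:model} takes every value between $F$ and $g$ as $\I$ ranges over $[0,1]$.
\end{proof}

\subsection{Uniqueness of the Switched Motion}

The ACC vector field can be tangent to the threshold, and $V$ need not be Lipschitz at its ends. We therefore check directly that the switch cannot produce another motion.

\begin{proposition}\label{prop:unique}
The motion~\eqref{eq:slide} is the only solution of~\eqref{eq:model} and~\eqref{eq:switch} that starts at $(s_c(v^*),v^*)$.
\end{proposition}

\begin{proof}
Denote the motion~\eqref{eq:slide} by $(\bar s,\bar v)$, and let $(s,v)$ be a solution that agrees with it up to a time $t_0\ge0$. It suffices to prove agreement on a short interval after $t_0$. Put $z=s-\bar s$, so that $\dot z=\bar v-v$.

\smallskip
\noindent\textbf{Case (i): $v_-<v(t_0)<v_+$.}
Here $V$ and $V'$ are locally Lipschitz. Put $\zeta=v-V(s)$ and $E=|z|+|\zeta|$. Then
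\[
|\dot z|\le CE,\qquad |V'(s)(w-v)-\dot{\bar v}|\le CE.
\]
By Proposition~\ref{prop:slide}, $\dot v=F\le\dot{\bar v}+CE$ where $\zeta>0$, and $\dot v=g\ge\dot{\bar v}-CE$ where $\zeta<0$. Thus $\dot E\le CE$ a.e., and $E=0$.

\smallskip
\noindent\textbf{Case (ii): $v(t_0)=v_+$.}
Put $\rho=s-s_c(\min\{v,v_+\})$. Where $\rho>0$ and $v<v_+$, CC is active, and $\dot\rho=r-s_c'(v)g(v)\le0$ by Lemma~\ref{lem:vd}. Where $v\ge v_+$, we have $\dot\rho=r\le0$ a.e. Thus $\rho\le0$, so $v\ge V(s)$. This gives $\dot z\le0$ where $z>0$, and hence $z\le0$.

Where $v>\bar v$, we now have $v>V(s)$, so ACC is active. By (A1),
\[
\dot v\le F(\bar s,w-\bar v,\bar v)+C(v-\bar v)\le\dot{\bar v}+C(v-\bar v).
\]
Hence $v\le\bar v$, that is, $\dot z\ge0$. Together with $z\le0$, this gives $z=0$.

\smallskip
\noindent\textbf{Case (iii): $v(t_0)=v_-$.}
For $v$ slightly above $v_-$, the test value of $c$ is $v-v_-$, so $r\ge-c$ holds automatically. Put $\rho=s_c(\max\{v,v_-\})-s$. Where $\rho>0$ and $v>v_-$, ACC is active, and $\dot\rho=s_c'(v)F-r\le0$ by (A1) and~\eqref{eq:authority}. Where $v\le v_-$, we have $\dot\rho=-r\le0$ a.e. Thus $v\le V(s)$, and as before $z\ge0$.

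Where $v<\bar v$, CC is then active and $\dot v=g(v)>g(\bar v)\ge\dot{\bar v}$. Hence $v\ge\bar v$, so $\dot z\le0$ and $z=0$.
\end{proof}

\subsection{Dissipation}

\begin{proposition}\label{prop:diss}
The motion~\eqref{eq:slide} satisfies~\eqref{eq:ss} with $v_{i-1}=w$ and $v_i=v$.
\end{proposition}

\begin{proof}
Suppose first that $\phi$ is $C^1$, and put $H(s)=\int_{s_c(v^*)}^s\phi'(V(x))\,dx$. Since $\phi$ is convex and minimal at $v^*$, we have $H\ge0$. Convexity also gives
\[
\frac{d}{dt}H(s)=\phi'(v)(w-v)\le\phi(w)-\phi(v).
\]
Integration proves the claim. A general $\phi$ is the uniform limit on $B$ of its Moreau envelopes, which are $C^1$, convex, nonnegative, and zero at $v^*$.
\end{proof}

\section{Optimal switching design}\label{sec:design}

\subsection{Instantaneous Actuation}

\begin{theorem}\label{thm:main}
Consider the model~\eqref{eq:model} under (A1)--(A5), with $v_d>v_+$.
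\begin{enumerate}
\item[(a)] If no gap passes the braking test, then no switching design has a safe equilibrium at speed $v_+$. Otherwise there is a least passing gap $s^\circ$, and every safe equilibrium at speed $v_+$, under any design, has a gap of at least $s^\circ$.
\item[(b)] Let $s_c$ be recorded from any passing gap, and let $v_d\ge v_d^\circ$ as in~\eqref{eq:vd}. Take any $N$ and any leader $v_0\in\W$, and start every follower at $(s_c(v^*),v^*)$, where $v^*=v_0(0)$. Under the recorded switch~\eqref{eq:switch}, the platoon has exactly one motion. It satisfies $s_i\ge s_{\min}$ and $v_i\in\W$ for every $i\ge1$, and it is string stable in the sense of~\eqref{eq:ss}.
\item[(c)] Suppose that $s^\circ$ exists and that $v_d\ge v_d^\circ$ for the curve recorded from it. Then the largest throughput at speed $v_+$ over all safe designs is
\begin{align}\label{eq:q}
q^\circ=\frac{v_+}{s^\circ+l},
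\end{align}
and the recorded switch attains it with string stability.
\end{enumerate}
\end{theorem}

\begin{proof}
A safe equilibrium at speed $v_+$ has a gap of at most $s_A(v_+)$ and withstands $\hat w\in\W$. Thus (a) follows from Proposition~\ref{prop:lower}. For (b), apply Propositions~\ref{prop:slide}--\ref{prop:diss} to the first follower. Its gap stays in $[s_-,s_+]$ and its speed belongs to $\W$, so the same argument applies to the next follower, and inductively to all. Part (c) follows from (a) and (b) with $s_c(v_+)=s^\circ$.
\end{proof}

\begin{remark}[The remaining trade-off]
Raising $s_{\min}$ shrinks the set of passing gaps, so~\eqref{eq:q} describes a trade-off between safety margin and throughput. With a sufficient set speed, string stability adds no further constraint. In particular, if the factory gap passes the test, switching makes the platoon string stable without changing its gap at speed $v_+$.
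\end{remark}

\begin{remark}[Heterogeneous platoons]
The proof treats one link at a time. The vehicles may therefore have different ACC laws, each with its own recorded curve. They must share $B$, $\beta$, and $g$, and the set speed must be sufficient for each curve.
\end{remark}

\begin{remark}[Implementation]
On the threshold, an ideal binary switch alternates infinitely fast. If the ACC request is available as a signal, the same motion results from the blending weight
\[
\I=\frac{r/s_c'(v)-h}{g-h}.
\]
Here $r/s_c'(v)$ is read as zero at the ends of the band, and any weight may be used when $g=h$. We prove no estimate uniform in $N$ for a finite switching rate or a finite sigmoid steepness.
\end{remark}

\subsection{Actuation Delay and Lag}\label{sec:delay}

With delay, a recorded path cannot simply be retimed. For convex ACC laws, a different argument shows that string stability can still be added without enlarging the gap. Replace~\eqref{eq:model} by
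\begin{align}\label{eq:delay}
\dot s=w-v,\qquad \tau_a\ddot v(t)+\dot v(t)=u(t-t_r),\qquad u=\max\{-\beta,\ \I g+(1-\I)h\},
\end{align}
with arbitrary $\tau_a,t_r\ge0$. Fix a gap limit $s_{\max}\ge s_{\min}$. In place of (A1)--(A5), assume:
\begin{itemize}
\item[(B)] $h$ is convex on $\mathbb{R}^3$, and $h(s,w-v,v)\le g(v)$ for $s_{\min}\le s\le s_{\max}$ and $v,w\in B$.
\end{itemize}
The OVRV law satisfies (B) if $s_{\max}\le\eta+\tau v_+$ and $k_2+k_1\tau\le k_P$, because then $h\le(k_2+k_1\tau)(v_+-v)\le g$.

The class of leaders also changes. Fix $\varepsilon\ge0$, and call $w^\sharp=w+\varepsilon\dot w$ the \emph{target speed} of $w$. A leader is now any profile for which $w$ and $w^\sharp$ take values in $B$. For $\varepsilon=0$ this allows every measurable profile in $B$. For $\varepsilon>0$ it means
\[
-\frac{w-v_-}{\varepsilon}\le\dot w\le\frac{v_+-w}{\varepsilon}.
\]
A leader is \emph{binary} if $w^\sharp$ takes only the values $v_-$ and $v_+$.

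A solution $(w,s,v,u)$ of~\eqref{eq:delay} on $\mathbb{R}$ is \emph{within limits} if $s\in[s_{\min},s_{\max}]$ and $w,w^\sharp,v,v^\sharp\in B$ a.e. It \emph{starts from} $(s^*,v^*)$ if it equals $(v^*,s^*,v^*,0)$ for $t\le0$. A \emph{causal design} from $(s^*,v^*)$ assigns a solution starting there to each leader under consideration that equals $v^*$ for $t\le0$. Leaders that agree up to some time must receive solutions that agree up to that time.

\begin{theorem}\label{thm:delay}
Assume (B). Suppose that some causal design, from some equilibrium at speed $v_+$, keeps one follower within limits behind every binary leader. Then there is a nondecreasing affine function $S:B\to[s_{\min},s_{\max}]$ with the following property. For every $v^*\in B$, there is a causal design from $(S(v^*),v^*)$ that stays within limits behind every leader and satisfies
\begin{align}\label{eq:sssharp}
\int_0^t\phi(v^\sharp)\,dt'\le\int_0^t\phi(w^\sharp)\,dt'
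\end{align}
for all $t\ge0$ and all convex $\phi\ge0$ with $\phi(v^*)=0$. A platoon of any length in which every follower uses this design stays within limits and satisfies~\eqref{eq:sssharp} on every link.
\end{theorem}

For $\varepsilon=0$, inequality~\eqref{eq:sssharp} is exactly~\eqref{eq:ss}. For $\varepsilon>0$ it is string stability of the target speeds. Since $v_i$ is an exponential average of $v_i^\sharp$, Jensen's inequality then gives $\int_0^t\phi(v_i)\le\int_0^t\phi(v_0^\sharp)$ for every $i$.

\begin{proof}
\textbf{Step 1: convexity and compactness.}
Let $\mathcal{M}$ be the set of solutions within limits. By (B), the available commands are exactly those with
\[
\max\{-\beta,h(s,w-v,v)\}\le u\le g(v).
\]
This constraint is convex, and the remaining equations are linear. Hence $\mathcal{M}$ is convex, invariant under time shifts, uniformly bounded, and closed in $L^2_{\rm loc}$. It is therefore compact and metrizable in the weak topology. The target speeds are weakly continuous on $\mathcal{M}$. So is
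\begin{align}\label{eq:sigma}
\sigma=s+\varepsilon(w-v),\qquad\text{which satisfies}\qquad \dot\sigma=w^\sharp-v^\sharp.
\end{align}
Fix a nonprincipal ultrafilter on $\mathbb{N}$. The limit of a sequence of designs is taken along this ultrafilter, separately for each leader. Because the same ultrafilter is used for all leaders, a limit of causal designs is causal.

\smallskip
\noindent\textbf{Step 2: two extreme designs.}
Let $\sigma_-$ and $\sigma_+$ be the infimum and supremum of $\sigma$ under the given design, over all binary leaders and all times. We construct causal designs $D_\pm$ for binary leaders that start from $(\sigma_\pm,v_\pm)$, stay in $\mathcal{M}$, and satisfy
\begin{align}\label{eq:range}
\sigma_-\le\sigma\le\sigma_+.
\end{align}

For each $n$, choose a binary leader and a time $t_n\ge0$ with $\sigma(t_n)\ge\sigma_+-1/n$. By causality, we may replace its target speed by $v_+$ after $t_n$. By~\eqref{eq:sigma}, $\sigma$ then increases to a limit $\sigma^n\in[\sigma_+-1/n,\sigma_+]$, and $v_+-v^\sharp$ is integrable on $[t_n,\infty)$. The functions $w,v,s$ are exponential averages of $w^\sharp,v^\sharp,\sigma$, or equal to them if $\varepsilon=0$. Thus late time shifts of this solution converge weakly to $(v_+,\sigma^n,v_+,0)$, where the limit of $u$ follows from~\eqref{eq:delay}. Choose $T_n\ge t_n$ so that the solutions, with $T_n$ shifted to time zero, converge to $(v_+,\sigma_+,v_+,0)$ as $n\to\infty$.

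Given a binary target speed $\omega$ on $t>0$, let the leader follow the $n$th profile until $T_n$ and use $\omega(\cdot-T_n)$ afterwards. Apply the given design, shift $T_n$ to zero, and take the limit. This defines $D_+$, and~\eqref{eq:range} passes to the limit. The design $D_-$ is obtained in the same way by holding the target speed at $v_-$. The two constant limiting solutions lie in $\mathcal{M}$, so $s_{\min}\le\sigma_-\le\sigma_+\le s_{\max}$. Let $S$ be affine with $S(v_\pm)=\sigma_\pm$.

\smallskip
\noindent\textbf{Step 3: averaging over level sets.}
Let $w$ be any leader that starts at $v^*$. For $m\ge1$ and $1\le j\le m$, put
\[
\lambda_j=v_-+\Bigl(j-\frac12\Bigr)\frac{\Delta}{m},\qquad
\omega_j(t)=\begin{cases}v_+,&w^\sharp(t)>\lambda_j,\\ v_-,&w^\sharp(t)\le\lambda_j.\end{cases}
\]
Apply $D_+$ to $\omega_j$ if $\lambda_j<v^*$, and apply $D_-$ otherwise. Let $\nu_j$ be the resulting target speed of the follower. The average of these $m$ solutions lies in $\mathcal{M}$ and depends causally on $w$. Its leader has a target speed within $\Delta/(2m)$ of $w^\sharp$, and its initial state tends to $(S(v^*),v^*)$. The limit as $m\to\infty$ is therefore a solution in $\mathcal{M}$ with leader $w$. This defines the new design.

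\smallskip
\noindent\textbf{Step 4: string stability.}
Fix $\lambda\in[v^*,v_+]$ and put $J=\{j:\lambda_j\ge\lambda\}$. Every layer in $J$ starts at $\sigma_-$. By~\eqref{eq:sigma} and~\eqref{eq:range},
\[
\int_0^t(\nu_j-v_-)\,dt'\le\int_0^t(\omega_j-v_-)\,dt'\qquad(j\in J).
\]
At most $m(\lambda-v_-)/\Delta+1$ indices lie outside $J$, and $\nu_j\in B$. The average $\bar\nu$ of the $\nu_j$ thus satisfies
\[
(\bar\nu-\lambda)_+\le\frac{\Delta}{m}+\frac1m\sum_{j\in J}(\nu_j-v_-).
\]
Counting the levels in $[\lambda,w^\sharp)$ gives
\[
\frac1m\sum_{j\in J}(\omega_j-v_-)\le(w^\sharp-\lambda)_++\frac{\Delta}{m}.
\]
Together these yield
\[
\int_0^t(\bar\nu-\lambda)_+\,dt'\le\int_0^t(w^\sharp-\lambda)_+\,dt'+\frac{2t\Delta}{m}.
\]
The left side is weakly lower semicontinuous, so~\eqref{eq:sssharp} holds for $\phi(x)=(x-\lambda)_+$. For $\lambda\in[v_-,v^*]$, the layers with $\lambda_j<\lambda$ start at $\sigma_+$, and the symmetric argument treats $\phi(x)=(\lambda-x)_+$. On $B$, every convex $\phi\ge0$ that vanishes at $v^*$ is a nonnegative mixture of these two families. This proves~\eqref{eq:sssharp}.

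Finally, $v$ is itself a leader in the same class, so the design can be applied along the whole platoon.
\end{proof}

\begin{remark}
The hypothesis concerns only leaders that use the full band. Nothing is assumed about small disturbances or intermediate speeds. The proof uses the model and a compactness argument, so Theorem~\ref{thm:delay} is an existence result and does not give a static threshold.
\end{remark}

\section{Numerical results}\label{sec:num}

\subsection{Setup}

We use the OVRV law~\eqref{eq:ovrv} in the model~\eqref{eq:model}, with the parameters of~\cite{shang} in SI units:
\[
k_1=0.053,\quad k_2=0.293,\quad \tau=0.937,\quad \eta=10.8,\quad k_P=0.4,\quad v_d=25,
\]
and $\beta=3.4$, $s_{\min}=2$, $l=5$. We take $v_+=23$. Assumptions (A1)--(A5) hold, and so does the gain condition for (B), since $k_2+k_1\tau\approx0.343$.

While the brakes are not saturated, the test satisfies
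\[
\ddot c+(k_2+k_1\tau)\dot c+k_1c=
\begin{cases}k_1\tau\beta,&t<t_f,\\0,&t>t_f,\end{cases}
\qquad
\hat s=\eta+\tau\hat v-\frac{b-k_2c}{k_1},
\]
with $b$ and $c$ continuous. The test values below are rounded evaluations of the closed-form solution.

\subsection{The Optimal Threshold}

For the band $[13,23]$~m/s, the least passing gap is $s^\circ\approx16.4$~m. Table~\ref{tab:curve} lists the recorded curve. Formula~\eqref{eq:vd} gives $v_d^\circ\approx24.3$~m/s, so the set speed used in~\cite{shang} is sufficient. The optimal throughput at $23$~m/s is about $3875$~veh/h, compared with $2217$~veh/h at the factory gap. This guarantee applies only to leaders that stay in the band.

\begin{table}[ht]
\centering
\caption{The optimal threshold for the band $[13,23]$~m/s.}\label{tab:curve}
\begin{tabular}{lcccccc}
\toprule
Test time [s] & 0 & 1 & 2 & 2.94 & 4 & 5.75\\
\midrule
Speed $v$ [m/s] & 23.0 & 21.8 & 20.0 & 17.9 & 15.6 & 13.0\\
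Threshold $s_c(v)$ [m] & 16.4 & 15.2 & 12.1 & 8.0 & 4.1 & 2.0\\
Slope $s_c'(v)$ [s] & 0 & 1.48 & 1.87 & 1.98 & 1.37 & 0\\
Deceleration $b$ [m/s$^2$] & 0.85 & 1.50 & 2.05 & 2.47 & 1.89 & 1.11\\
\bottomrule
\end{tabular}
\end{table}

For the band $[0,23]$~m/s, every initial gap up to the factory gap has fallen below $0.5$~m by $t=5.8$~s. No gap passes. By Theorem~\ref{thm:main}(a), no switching design lets this calibrated model keep its margin during a full stop at $3.4$~m/s$^2$.

\subsection{Comparison with the Sigmoid Design}

The throughput-priority weight of~\cite{shang} is
\[
\I=\tfrac12\bigl[1+\tanh\bigl(0.03(s-2-0.5v)\bigr)\bigr].
\]
Suppose that the leader slows to $15$~m/s, however gently, and stays there. For $s\ge0$ and $v\le16$ we then have $\I\ge0.35$, $g\ge3.6$, and $h\ge-1.67$. Hence $\dot v\ge0.17$. If the gap stayed nonnegative, the follower would reach $16$~m/s and never fall below that speed, which is impossible. This design therefore collides behind a leader that the threshold of Table~\ref{tab:curve} handles for every platoon length.

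\section{Conclusion}\label{sec:conc}

For ACC laws satisfying (A1)--(A5), with instantaneous actuation and a sufficient set speed, one braking test solves the switching design problem on a speed band. The test decides whether any safe design exists and gives the largest safe throughput at the top speed. Its recorded curve attains that throughput while keeping platoons of any length string stable. With delay and lag, string stability can be added to any causal design that respects speed and gap limits, provided that the ACC law is convex and dominated by CC.

Both theorems concern platoons that start in equilibrium, with exact measurements. We have not determined the optimum when the set speed is below~\eqref{eq:vd}, or whether one design can be optimal at all speeds of the band at once. It also remains open whether Theorem~\ref{thm:delay} holds for leaders with a constant braking limit.

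\end{document}
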